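# When Is Separate Coding Optimal for Secret Key Generation over Noisy Channels with Correlated Sources?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key generation over a wiretap channel when the terminals observe correlated sources independent of the channel; all alphabets are finite. Bassi, Piantanida, and Shamai gave a two-layer inner bound and proved it tight in three less-noisy regimes. We derive two new outer bounds and replace the less-noisy hypotheses by single-letter necessary and sufficient conditions for tightness at all bandwidth ratios. We characterize the sources for which the inner bound is tight over every channel, and those for which it is tight over every channel on which the legitimate receiver is less noisy. We also characterize the channels for which it is tight with every source in which that receiver is less noisy. A fourth condition is necessary for a channel to give tightness with every source. It is sufficient if the channel is a product of two oppositely ordered channels, or if the eavesdropper's transition matrix has linearly independent rows. For a binary model, we find the capacity in a new range of parameters and show that the inner bound is strictly suboptimal in another.

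## I. Introduction

Alice and Bob can draw secrecy against an eavesdropper, Eve, from two resources. One is a channel that favors Bob [2], [3]. The other is a set of correlated observations, which communication can turn into a key [4]–[6]. When both are present, the natural strategy is to describe Alice's observation with a source code and to send the description with a wiretap code.

Bassi, Piantanida, and Shamai [1, Thm. 2] do this with two layers in each code. Their scheme is optimal if Eve has the less noisy channel, if Eve has the less noisy source, or if Bob is less noisy in both. This paper determines how far these hypotheses can be weakened.

### A. Related Work

The model was introduced by Khisti *et al.* [7] and Prabhakaran *et al.* [8], whose capacity results concern parallel degraded components. For arbitrary sources, the capacity is also known when the channel consists of a public and a secure noiseless link [9], [10]. The largest inner bound we know of is the joint scheme of Bunin *et al.* [11]. We apply it to suitably designed blocks whenever we need to exceed the rate of [1].

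Several of our tools are borrowed.

- The proof of Theorem 1 starts from the auxiliary variables of [1, App. A].
- Theorem 2 uses an auxiliary receiver, as in [13], [14], and extends the converse of [9], [10] to noisy links.
- Villard *et al.* [12] observed, for secure source transmission, that uncoded transmission can beat digital schemes when Eve has side information.
- Sources and channels that reveal randomly chosen coordinates appear in [8, Sec. IV].
- The two hashes in Lemma 3 follow the random binning method of [15].

### B. Contributions and Organization of the Paper

The inner bound of [1] limits the rate of the first layer, while the outer bound of [1] does not. Theorems 1 and 2 are outer bounds with such a limit. They lead to our main result, Theorem 3, which is summarized in Table I. Each of its four conditions asks that certain conditional mutual informations vanish at a maximizer of a single-letter problem. When a condition fails, we construct a companion source or channel with which a strictly larger key rate is achievable.

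| Fixed | Tight for all | Sufficient by [1] | Necessary and sufficient |
|---|---|---|---|
| source | channels | $E\succeq B$ | (S2) |
| source | channels with $Y\succeq Z$ | $B\succeq E$ or $E\succeq B$ | (S1) |
| channel | sources with $B\succeq E$ | $Y\succeq Z$ or $Z\succeq Y$ | (C1) |
| channel | sources | $Z\succeq Y$ | (C2)† |

*Table I. †Necessary for every channel. Sufficiency is proved for ordered products and for channels whose rows $p(\cdot|x)$ to Eve are linearly independent.*

Section II gives the model and the known inner bounds, and Section III states the results. Section IV treats the binary model of [1]. Section V proves Theorem 3, and Section VI concludes. The remaining proofs are in the appendices.

### Notation and Conventions

We follow [16]. Logarithms are binary, $h_2$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. For two channels with input $X$, we write $Y\succeq Z$ (*less noisy*) if $I(W;Y)\ge I(W;Z)$ for every law of $(W,X)$. The channel is *more capable* if $I(X;Y)\geq I(X;Z)$ for every input law. For sources, $\succeq$ compares $p(b|a)$ with $p(e|a)$.

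If $Y\succeq Z$ and $(G,W)-X-(Y,Z)$ is a Markov chain, the chain rule gives
$$0\le I(W;Y|G)-I(W;Z|G)\le I(X;Y)-I(X;Z). \tag{1}$$

## II. Preliminaries

### A. Problem Definition

Alice, Bob, and Eve observe $A^n$, $B^n$, and $E^n$, drawn i.i.d. from $p(abe)$, where $p(a)>0$ for all $a$. Alice uses a memoryless channel $p(yz|x)$, independent of the sources, $m$ times. All alphabets are finite. From $A^n$ and private randomness she produces $X^m$ and a key $K\in[1:2^{nR}]$. Bob estimates $K$ from $(B^n,Y^m)$.

**Definition 1.** A rate $R$ is *achievable* at ratio $\eta$ if, for every $\delta>0$ and all large $n$, some code has $m/n\le\eta+\delta$, error probability at most $\delta$, $I(K;E^nZ^m)\le n\delta$, and $H(K)\ge n(R-\delta)$. The capacity $C(\eta)$ is the supremum of such rates.

By this definition, $C(\eta)\ge\limsup_n C(\eta_n)$ whenever $\eta_n\to\eta$.

A *pair* $(U,V)$ satisfies $U-V-A-(B,E)$. A *triple* $(Q,T,X)$ satisfies $Q-T-X-(Y,Z)$. Without loss of generality, $U$ is a function of $V$ and $Q$ is a function of $T$. We write
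$$\sigma=I(V;B|U)-I(V;E|U),\qquad \tau=I(T;Y|Q)-I(T;Z|Q),$$
$$\gamma=I(U;E)-I(U;B)=I(U;A|B)-I(U;A|E),$$
so that
$$\sigma=I(V;B)-I(V;E)+\gamma. \tag{2}$$
By the support lemma [16, App. C], auxiliary alphabets of bounded size suffice to preserve all the quantities we use. Their joint ranges are therefore compact, and all maxima below exist.

### B. Known Inner Bounds

The main theorem of [1] states that $C(\eta)\ge R_{\rm in}(\eta)$, where
$$R_{\rm in}(\eta)=\max\{\sigma+\eta\tau:\ I(U;A|B)\le\eta I(Q;Y),\ I(V;A|B)\le\eta I(T;Y)\}. \tag{3}$$

**Definition 2.** The bound (3) is *tight* for a source and a channel if $C(\eta)=R_{\rm in}(\eta)$ for all $\eta>0$.

The next statement is [11, Thm. 1] with message rate zero. It is applied to the channel with state $A^n$, input $X^m$, and outputs $(B^n,Y^m)$ and $(E^n,Z^m)$.

**Lemma 1 ([11]).** Let $(W,X^m)$ be generated from $A^n$ by any kernel, and let $W_0$ be a function of $W$. If
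$$I(W;A^n)\le I(W;B^nY^m), \tag{4}$$
then
$$nC(m/n)\ge I(W;B^nY^m|W_0)-I(W;E^nZ^m|W_0)-[I(W_0;A^n)-I(W_0;B^nY^m)]^+ .$$

We call the last term the *penalty*. We also need the dual form of (3). Define
$$\Sigma_{\rm in}(\lambda,\mu)=\max\{\sigma-\lambda I(V;A|B)-\mu I(U;A|B)\},$$
$$\Phi_{\rm in}(\lambda,\mu)=\max\{\tau+\lambda I(T;Y)+\mu I(Q;Y)\}.$$

**Lemma 2.** For every $\eta>0$,
$$R_{\rm in}(\eta)=\inf_{\lambda\ge0,\ 0\le\mu\le1}\{\Sigma_{\rm in}(\lambda,\mu)+\eta\,\Phi_{\rm in}(\lambda,\mu)\}. \tag{5}$$

*Proof.* Placing time-sharing variables in $U$ and $Q$ averages the objective of (3) and at least averages the slack in each constraint. The minimax theorem then gives (5) with the infimum over all $\lambda,\mu\ge0$.

For $\mu\ge1$, we have $\Phi_{\rm in}(\lambda,\mu)=(\lambda+\mu)\max I(X;Y)$, because $\tau+I(Q;Y)\le I(X;Y)$ and $Q=T=X$ is allowed. Moreover, $\Sigma_{\rm in}(\lambda,\mu)\ge\Sigma_{\rm in}(\lambda+\mu-1,1)$. Hence values $\mu>1$ are not needed. ∎

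## III. Main Results

### A. Outer Bounds

**Theorem 1.** For every source and channel,
$$C(\eta)\le\max\{\sigma+\eta\tau:\ I(U;A|B)-I(U;A|E)\le\eta I(Q;Y),\ I(V;A|B)\le\eta I(X;Y)\}. \tag{6}$$

**Theorem 2.** Let $p(j|x)$ be a channel with $Y\succeq J$ and $Z\succeq J$. For every source,
$$C(\eta)\le\max\{\sigma+\eta[I(X;Y)-I(X;J)]:\ I(U;A|B)\le\eta I(X;J),\ I(V;A|B)\le\eta I(X;Y)\}.$$

*Proof.* Both theorems are proved in Appendix A. ∎

**Remark 1.** The first constraint in (6) is new. Without it, (6) is the bound reached in [1, App. A] before $Q$ is removed. We keep $Q$ because fixing its value may change the input law. The bounds (3) and (6) differ only by the terms $I(U;A|E)$ and $I(X;Y|T)$.

For every source, the new constraint is asymptotically exact on channels that carry long packets.

**Proposition 1.** Fix a source, $R>0$, and $\mu\in(0,1)$. Let $Y=X$ consist of $\lceil nR\rceil$ bits. Let $Z$ be an erasure with probability $\mu$, and equal to $X$ otherwise. As $n\to\infty$, the capacity at $\eta=1/n$ and the bound (6) both converge to
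$$\mu R+\max\{\sigma-\mu\gamma:\ I(V;A|B)\le R\}.$$

*Proof.* See Appendix B. ∎

### B. Exact Conditions for Optimality

The Lagrangians of (6) are
$$\Sigma(\lambda,\mu)=\max\{\sigma-\lambda I(V;A|B)-\mu\gamma\},\qquad
\Phi(\lambda,\mu)=\max\{\tau+\lambda I(X;Y)+\mu I(Q;Y)\}.$$
Clearly $\Sigma_{\rm in}\le\Sigma$ and $\Phi_{\rm in}\le\Phi$. Theorem 1 gives
$$C(\eta)\le\Sigma(\lambda,\mu)+\eta\,\Phi(\lambda,\mu)\qquad\text{for all }\lambda,\mu\ge0. \tag{7}$$

**Definition 3.** A source satisfies (S1) or (S2) if, for all $\lambda>0$ and $\mu\in(0,1)$, some pair attaining $\Sigma(\lambda,\mu)$ has, respectively,

- **(S1)** $I(U;A|E)=0$;
- **(S2)** $I(U;A|E)=I(V;A|UB)=0$.

A channel satisfies (C1) or (C2) if, for all $\lambda>0$, some triple attaining $\Phi(\lambda,0)$ has, respectively,

- **(C1)** $I(X;Y|T)=0$;
- **(C2)** $I(X;Y|T)=I(T;Z|Q)=0$.

A source is *one-layer* if $\Sigma(\lambda,0)$ is attained with constant $U$ for all $\lambda>0$. By compactness, each of these five properties extends to $\lambda=0$ and, where $\mu$ appears, to $\mu\in\{0,1\}$.

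An *ordered product* is a channel $p(y_1z_1|x_1)p(y_2z_2|x_2)$ with $Y_1\succeq Z_1$ and $Z_2\succeq Y_2$. Either factor may be absent.

**Theorem 3.**

1. For a given source, (3) is tight with every channel if and only if (S2) holds.
2. For a given source, (3) is tight with every channel such that $Y\succeq Z$ if and only if (S1) holds. It is then tight with every more capable channel.
3. For a given channel, (3) is tight with every source such that $B\succeq E$ if and only if (C1) holds. It is then tight with every one-layer source.
4. For a given channel, (3) is tight with every source only if (C2) holds. The converse is true if the channel is an ordered product, or if Eve's rows $p(z|x)$, $x\in\mathcal X$, are linearly independent.

*Proof.* Sufficiency comes from Theorems 1 and 2. For necessity, Alice exploits one of two effects that separate coding misses. She can make Eve's channel output repeat what Eve's source already tells her. She can also draw the noise that confuses Eve from the source, so that Bob partly cancels it. The details are in Section V. ∎

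For sources and channels in general position, the conditions simplify.

**Corollary 1.**

1. If $p(ae)>0$ for all $(a,e)$, then (3) is tight with every channel such that $Y\succeq Z$ if and only if the source is one-layer.
2. If also $p(ab)>0$ for all $(a,b)$, then (3) is tight with every channel if and only if $E\succeq B$.
3. If Eve's rows are linearly independent, then (3) is tight with every source if and only if $Z\succeq Y$.

*Proof.* 1) By (2), $\sigma-\mu\gamma$ is a convex combination of the values of $\sigma$ at $(U,V)$ and at $(\emptyset,V)$. Hence one-layer sources satisfy (S1). Conversely, $I(U;A|E)=0$ gives $p(u|a)=p(u|e)$ for all $(a,e)$. Then $U$ is independent of $A$ and can be dropped. Apply this at $\mu=0$.

2\) In the same way, the two equalities in (S2) make $V$ independent of $A$. At $\lambda=\mu=0$ this gives $\max\sigma=0$. Any law on $\mathcal A$ can occur as some $p(\cdot|u)$, so $\max\sigma=0$ is equivalent to $E\succeq B$. Conversely, $E\succeq B$ gives $\sigma\le0\le\gamma$, and the constant pair is optimal.

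3\) Section V-A shows that (C2) forces $Z\succeq Y$ for such channels. If $Z\succeq Y$, then $\tau\le 0$, and $Q=T=X$ verifies (C2). ∎

**Remark 2.** Condition (C1) holds for more capable channels and for ordered products (Section V-A). It also holds if $Y$ or $Z$ is a function of $X$. Indeed, $\tau\le I(X;Y|Z)$, with equality for $(Q,T)=(\emptyset,Y)$ or $(Z,X)$, respectively.

Condition (C2) holds for ordered products with constant $Z_1$. Thus (3) is the capacity, for every source, of any noisy link that Eve cannot hear in parallel with any link on which she is less noisy.

**Remark 3.** Condition (S1) covers sources that need both layers. Let $A=(A_1,A_2)$ be two fair bits. Let Bob see one of them, at a uniformly random known position, and let $E=A_1\oplus A_2$. For any pair, $y=I(V;B)$ is at most $I(V;A)/2\le 1$. Hence $I(V;A|B)\ge y$ and $I(V;E)\ge[2y-1]^+$. Since $\gamma\le I(V;E)$,
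$$\sigma-\lambda I(V;A|B)-\mu\gamma\le(1-\lambda)y-\mu[2y-1]^+ .$$
The right side is largest at $y=0$, $\frac12$, or $1$. These values are attained by $(\emptyset,\emptyset)$, $(\emptyset,A_1)$, and $(E,A)$, so (S1) holds.

Suppose that $Y=X$ is binary, Eve's output is erased with probability $\mu$, and $\eta=1$. Then $C=\max\{1,\frac12+\mu\}$, whereas the outer bound of [1] equals $1+\mu$.

## IV. A Binary Wiretap Channel with BEC/BSC Sources

### A. System Model

We revisit the example of [1, Sec. IV], with $\eta=1$. The source $A$ is a fair bit. Bob sees it through an erasure channel with erasure probability $\beta$. Eve sees it through a binary symmetric channel (BSC) with crossover probability $\epsilon\in(0,\frac12)$. The input $X$ is binary, $Y=X$, and $Z$ is the output of a BSC with crossover probability $\zeta\in(0,\frac12)$.

Put $\rho=(1-2\zeta)^2$ and $\beta_0=4\epsilon(1-\epsilon)$. For $\beta\le\beta_0$, Bob is less noisy, and $C=h_2(\zeta)+h_2(\epsilon)-\beta$ by [1].

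### B. Performance of Separate Coding

**Proposition 2.**

1. If $\beta_0<\beta\le\min\{h_2(\epsilon),\beta_0/\rho\}$, then $C(1)>R_{\rm in}(1)$.
2. If $\beta\ge\dfrac{h_2(\epsilon)-\rho\beta_0}{1-\rho}$, then $C(1)=R_{\rm in}(1)=h_2(\zeta)$.

*Proof.* We use the expansion
$$1-h_2\Big(\frac{1-s}2\Big)=\sum_{i\ge1}\frac{s^{2i}}{2i(2i-1)\ln2}. \tag{8}$$
It gives $1-H(Z|Q)\le\rho[1-H(X|Q)]$. Therefore
$$\tau\le h_2(\zeta)+H(X|Q)-H(Z|Q)\le h_2(\zeta)-(1-\rho)I(Q;Y),$$
and $\Phi(0,1-\rho)\le h_2(\zeta)$.

The expansion also gives $h_2(\epsilon)\ge\beta_0$ and $I(U;E)\le(1-\beta_0)I(U;A)$. The convexity in Mrs. Gerber's lemma [16] gives $I(V;E)\ge[1-h_2(\epsilon)]I(V;A)$. Thus
$$\gamma\le(\beta-\beta_0)I(U;A),\qquad I(V;B)-I(V;E)\le[h_2(\epsilon)-\beta]I(V;A). \tag{9}$$

In case 2 we have $\beta\ge\beta_0$, so (2) and (9) yield
$$\sigma-(1-\rho)\gamma\le[h_2(\epsilon)-\beta+\rho(\beta-\beta_0)]I(V;A)\le0 .$$
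By (7), $C(1)\le h_2(\zeta)$. The bound (3) attains this value with constant $V$.

In case 1, $I(U;A|B)=\beta I(U;A)$ and $\rho\beta\le\beta_0$. Hence (9) gives $\Sigma_{\rm in}(0,1-\rho)\le h_2(\epsilon)-\beta$, and
$$R_{\rm in}(1)\le R_0:=h_2(\zeta)+h_2(\epsilon)-\beta.$$
Now let $X_1=A_1\oplus\dots\oplus A_n$, and let $X_2,\dots,X_n$ be fresh fair bits. Take $W=(A^n,X^n)$ and constant $W_0$. Then
$$I(W;B^nY^n)=n(2-\beta)-(1-\beta)^n\ge n=I(W;A^n),$$
$$I(W;E^nZ^n)=n[2-h_2(\epsilon)-h_2(\zeta)]-I(Z_1;E^n).$$
The last term equals (8) at $s^2=\rho(1-\beta_0)^n$. Lemma 1 gives
$$nC(1)\ge nR_0+\frac{\rho(1-\beta_0)^n}{2\ln2}-(1-\beta)^n .$$
Since $\beta>\beta_0$, this exceeds $nR_0$ for large $n$. ∎

For $\epsilon=0.05$ and $\zeta=0.1$, separate coding is therefore suboptimal for $0.19<\beta\le0.286$ and optimal again for $\beta\ge0.458$. The outer bound of [1] exceeds $h_2(\zeta)$ for every $\beta<1$, because $E\succeq B$ then fails.

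## V. Proof of Theorem 3

### A. Sufficiency

Fix $\lambda\ge0$ and $\mu\in[0,1]$. By Lemma 2, it suffices to show that
$$C(\eta)\le\Sigma_{\rm in}(\lambda,\mu)+\eta\,\Phi_{\rm in}(\lambda,\mu). \tag{10}$$

*Part 1.* Put $\nu=\lambda+\mu$, $\mu'=\min\{\nu,1\}$, and $\lambda'=\nu-\mu'$. By (S2), some pair attaining $\Sigma(\lambda',\mu')$ has $\gamma=I(U;A|B)=I(V;A|B)$. Hence $\Sigma(\lambda',\mu')\le\Sigma_{\rm in}(\lambda,\mu)$.

If $\nu\le1$, then $\Phi(0,\nu)\le\Phi_{\rm in}(\lambda,\mu)$ because $I(Q;Y)\le I(T;Y)$. If $\nu>1$, then $\Phi(\nu-1,1)\le\nu\max I(X;Y)\le\Phi_{\rm in}(\lambda,\mu)$. In both cases, (7) at $(\lambda',\mu')$ gives (10).

*Part 2.* Condition (S1) gives $\Sigma=\Sigma_{\rm in}$. On a more capable channel, replacing $T$ by $(Q,X)$ does not decrease $\tau$, so $\Phi=\Phi_{\rm in}$. Now use (7).

*Part 3.* A source with $B\succeq E$ has $\gamma\le0$, so it is one-layer by (2). For a one-layer source, $\Sigma(\lambda,0)\le\Sigma_{\rm in}(\lambda,\mu)$. Under (C1), $\Phi(\lambda,0)\le\Phi_{\rm in}(\lambda,\mu)$. Use (7) at $(\lambda,0)$. This step needs only the converse argument of [1].

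*Part 4.* Suppose first that Eve's rows are linearly independent. Then $I(T;Z|Q)=0$ forces $p(x|t)$ to depend only on $q$, so $\tau=0$. Thus (C2) at $\lambda=0$ gives $\max\tau=0$, which means $Z\succeq Y$. Such a channel is an ordered product.

For an ordered product, take $J=(Z_1,Y_2)$. Applying (1) to each factor shows that $Y\succeq J$, that $Z\succeq J$, and that
$$\tau\le I(X;Y)-I(X;J)\le I(X_1;Y_1)-I(X_1;Z_1).$$
Making $X_1$ and $X_2$ independent, with the same marginals, does not decrease $I(X;Y)$. With such inputs, $(Q,T)=(X_2,X)$ makes $\tau$ equal to the right side. Hence, for every $\lambda'\ge0$, triples of this form attain
$$\Phi(\lambda',0)=\max\{(1+\lambda')I(X;Y)-I(X;J)\}. \tag{11}$$
This also proves the claims on ordered products in Remark 2.

Theorem 2 gives $C(\eta)\le\Sigma_{\rm in}(\lambda,\mu)+\eta M$, where
$$M=\max\{(1+\lambda)I(X;Y)-(1-\mu)I(X;J)\}.$$
If $\mu=1$, the choice $Q=T=X$ shows that $M\le\Phi_{\rm in}(\lambda,1)$. Otherwise, let $1+\lambda'=(1+\lambda)/(1-\mu)$, and take the triple that (C2) provides at $\lambda'$. It has $I(T;Y)=I(X;Y)$ and $\tau=I(T;Y)-I(Q;Y)$. By (11),
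$$M=(1-\mu)\Phi(\lambda',0)=\tau+\lambda I(T;Y)+\mu I(Q;Y)\le\Phi_{\rm in}(\lambda,\mu).$$
This proves (10).

### B. Necessity of (S1)

Suppose that (S1) fails at $(\lambda,\mu)$. Then $\Sigma_{\rm in}(\lambda,\mu)<\Sigma(\lambda,\mu)$, since otherwise a maximizer of $\Sigma_{\rm in}$ would attain $\Sigma$ with $I(U;A|E)=0$. Take a pair attaining $\Sigma(\lambda,\mu)$ and a number $R>I(V;A|B)$.

Use the channel of Proposition 1, which has $Y\succeq Z$. For this channel,
$$\tau+\lambda I(T;Y)+\mu I(Q;Y)=(\lambda+\mu)I(T;X).$$
Lemma 2 and Proposition 1 give
$$R_{\rm in}(1/n)\le\Sigma_{\rm in}(\lambda,\mu)+(\lambda+\mu)R+o(1),$$
$$C(1/n)\ge\Sigma(\lambda,\mu)+\lambda I(V;A|B)+\mu R-o(1).$$
Hence $C>R_{\rm in}$ when $R$ is close to $I(V;A|B)$ and $n$ is large.

### C. Necessity of (S2)

We need the following lemma.

**Lemma 3.** Let $(G_i,A_i,B_i,E_i)$ be i.i.d. with $G-A-(B,E)$. There are functions $F$ and $N$ of $G^n$, where $N$ consists of $\lfloor nI(G;A|B)\rfloor$ bits, such that
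$$I(F;A^n)=o(n),\qquad H(N|B^nF)\ge nI(G;A|B)-o(n),\qquad H(N|E^nF)\le nI(G;A|E)+o(n).$$

*Proof.* See Appendix C. ∎

Assume that (3) is tight with every channel. By Section V-B, (S1) holds. Fix $\lambda>0$, $\mu\in(0,1)$, and a pair attaining $\Sigma(\lambda,\mu)$ with $I(U;A|E)=0$. Put
$$R_1=I(U;A|B),\qquad R_2=I(V;A|UB),\qquad R_3=I(V;A|UE)=R_2+\sigma .$$
Then
$$\Sigma_{\rm in}(\lambda,\mu)=\sigma-(\lambda+\mu)R_1-\lambda R_2. \tag{12}$$
We suppose that $R_2>0$ and derive a contradiction. Comparison with the pair $(U,U)$ shows that $\sigma\ge\lambda R_2>0$.

*1) The channel.* Let $q=1/(1+\lambda)$, fix an integer $k\ge1/[(1-\mu)q]$, and put $\Lambda=q(kR_3-R_2)>0$. Choose $\theta\in(0,1)$ such that
$$(1-\theta)R_2<\theta\Lambda<R_2. \tag{13}$$
Any $\theta$ slightly above $R_2/(\Lambda+R_2)$ will do. Set
$$n_1=\lfloor\theta n\rfloor,\qquad n_2=n-n_1,\qquad c_0=\lceil nR_1\rceil,\qquad c=\lfloor n_1R_3\rfloor.$$

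The input consists of a $c_0$-bit word $X_0$ and a vector $X'=(X_1,\dots,X_k)$ of $c$-bit words. Both receivers get $X_0$. Bob gets all of $X'$ with probability $q$, and an erasure otherwise. Eve gets one word of $X'$, at a uniformly random known position. The channel is used once per $n$ source symbols.

*2) Separate coding.* For any triple, let $x_Q=H(X'|QX_0)$ and $x_T=H(X'|TX_0)$. The average of $H(X_i|QX_0)$ over $i\in[1:k]$ is at least $x_Q/k$, and each $H(X_i|TX_0)$ is at most $x_T$. Hence
$$\tau\le q(x_Q-x_T)-x_Q/k+x_T,$$
$$I(T;Y)\le c_0+q(kc-x_T),\qquad I(Q;Y)\le c_0+q(kc-x_Q).$$
Add these bounds with weights $1,\lambda,\mu$. The variable $x_T$ cancels, and $x_Q\le kc$ has coefficient $(1-\mu)q-1/k\ge0$. Thus $\Phi_{\rm in}(\lambda,\mu)\le(\lambda+\mu)c_0+(k-1)c$. By (5) and (12),
$$R_{\rm in}(1/n)\le\sigma-\lambda R_2+(k-1)\theta R_3+o(1). \tag{14}$$

*3) Joint coding.* Generate $(U^n,V^n)$ from $A^n$ symbol by symbol. Apply Lemma 3 to the first $n_1$ symbols, with $V$, $(A,U)$, $(E,U)$, $(B,U)$ in the roles of $G$, $A$, $B$, $E$. The resulting $N$ has $c$ bits.

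Let $X_0,\Theta_1,\dots,\Theta_k$ be independent uniform words, and send $X_i=N\oplus\Theta_i$ for $i\in[1:k]$. Then $X'$ is uniform and independent of $(A^n,B^n,E^n,V^n,X_0)$. Take
$$W_0=(U^n,F,X_0),\qquad W=(W_0,V_{n_1+1}^n,\Theta^k).$$
We obtain
$$\begin{aligned}
I(W_0;A^n)-I(W_0;B^nY)&\le nR_1-c_0+o(n)\le o(n),\\
I(W;A^n|W_0)&=n_2I(V;A|U),\\
I(W;B^nY|W_0)&=n_2I(V;B|U)+q\big[kc-H(N|B^{n_1}U^{n_1}F)\big]\\
&\ge n_2I(V;B|U)+n\theta\Lambda-o(n),\\
I(W;E^nZ|W_0)&=n_2I(V;E|U)+c-H(N|E^{n_1}U^{n_1}F)\\
&\le n_2I(V;E|U)+o(n).
\end{aligned}$$
By the left inequality in (13), condition (4) holds for large $n$. The penalty is $o(n)$, so Lemma 1 gives
$$C(1/n)\ge(1-\theta)\sigma+\theta\Lambda-o(1).$$
Subtract (14) and use $(1+\lambda)\Lambda=(k-1)R_3+\sigma$. This yields
$$C(1/n)-R_{\rm in}(1/n)\ge\lambda(R_2-\theta\Lambda)-o(1),$$
which is positive for large $n$ by (13). This contradicts tightness. Hence $R_2=0$, and (S2) holds.

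### D. Necessity of (C1)

Suppose that (C1) fails at $\lambda$. As in Section V-B, $\Phi_{\rm in}(\lambda,0)<\Phi(\lambda,0)$. By continuity, some triple with rational $p(x|t)$ has
$$\tau+\lambda I(X;Y)>\Phi_{\rm in}(\lambda,0).$$
We can then write $X=\varphi(T,S)$, where $S$ is uniform on a finite cyclic group and independent of $T$. Put $r=I(T;Y)+\lambda I(X;Y)$ and $b=\lambda/(1+\lambda)$.

*1) The source.* Let $A=(A',A'')$ have independent uniform components, with $A'$ on the same group and $H(A'')\ge r$. Bob sees $A$ with probability $b$, and an erasure otherwise. Let $E$ be constant, so that $B\succeq E$.

*2) Separate coding.* Every pair has $\sigma\le I(V;B)=\lambda I(V;A|B)$. By (5), $R_{\rm in}(1)\le\Phi_{\rm in}(\lambda,0)$.

*3) Joint coding.* Let $V$ be an erased version of $A''$ with $I(V;A'')=r$. Draw $(Q,T)$ and a uniform group element $\Theta$ independently of each other and of $(A,V)$. Send $X=\varphi(T,A'+\Theta)$, and take $W=(T,\Theta,V)$ and $W_0=Q$.

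Then $(Q,T,X)$ has the chosen law and is independent of $A$. Moreover, $W-T-X$ is a Markov chain, and $X$ is a function of $(W,A)$. Therefore
$$I(W;BY)=b\,[r+I(X;Y)]+(1-b)I(T;Y)=r=I(W;A).$$
The penalty is zero, and Lemma 1 gives
$$C(1)\ge r-I(Q;Y)-I(T;Z|Q)=\tau+\lambda I(X;Y)>R_{\rm in}(1).$$

### E. Necessity of (C2)

Assume that (3) is tight with every source. We claim that, for $\lambda>0$ and $\mu\in(0,1)$, every triple attaining $\Phi_{\rm in}(\lambda,\mu)$ has $I(T;Z|Q)=0$.

The claim suffices. Letting $\mu\to0$ gives a maximizer of $\Phi_{\rm in}(\lambda,0)$ with $I(T;Z|Q)=0$. By Section V-D, (C1) holds, so $\Phi_{\rm in}(\lambda,0)=\Phi(\lambda,0)$. This maximizer therefore attains $\Phi(\lambda,0)$ and has $I(X;Y|T)=0$.

To prove the claim, suppose that a maximizer has $I(T;Z|Q)>0$. Comparison with the triple $(T,T,X)$ gives $(1-\mu)I(T;Y|Q)\ge I(T;Z|Q)>0$. Set
$$\eta=1/I(T;Y),\qquad \alpha=\eta I(Q;Y)<1.$$

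*1) The source.* Fix an integer $k\ge(1+\lambda)/(1-\mu)$. Let $A$ consist of $k$ fair bits, and let $D$ be their parity. Bob sees all the bits but one, whose position is uniformly random and known to him. Thus $D$ is independent of $B$. Eve sees $D$ with probability $\mu$, and an erasure otherwise.

*2) Separate coding.* For any pair, let $h=H(A|V)$. The chain rule gives $H(A|VB)\le h/k$. Hence
$$I(V;A|B)\ge1-h/k,\qquad I(V;B|U)\le I(V;B)\le k-1-h+h/k .$$
Since $D$ is independent of $B$, we have $I(U;D)\le I(U;A|B)$. Thus
$$I(V;E|U)=\mu[1-H(D|V)-I(U;D)]\ge\mu[1-h-I(U;A|B)].$$
Combining these bounds,
$$\sigma-\lambda I(V;A|B)-\mu I(U;A|B)\le k-1-\lambda-\mu-h\Big(1-\mu-\frac{1+\lambda}k\Big)\le k-1-\lambda-\mu .$$
Evaluating (5) at $(\lambda,\mu)$ with our maximizer gives
$$R_{\rm in}(\eta)\le k-1-\mu(1-\alpha)+\eta\tau. \tag{15}$$

*3) Joint coding.* Since $I(T;Z|Q)>0$, some value of $Q$ admits two values $t,t'$ of positive probability that induce different laws of $Z$. Move a small mass from $t$ to $t'$ when $d=0$, and the same mass from $t'$ to $t$ when $d=1$. This defines a kernel $p(t|q,d)$ whose average over $d$ is $p(t|q)$. With $D$ independent of $Q$, it gives $\Delta:=I(D;Z|Q)>0$.

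Let $m=\lceil\eta n\rceil$, $n_0=\lfloor\alpha n\rfloor$, and $\ell=\min\{m,n-n_0\}$. Draw $Q^m$ i.i.d., independently of the source. Draw $T_j$ from $p(t|Q_j,D_{n_0+j})$ for $j\le\ell$, and from $p(t|Q_j)$ otherwise. Draw $X_j$ from $p(x|T_j)$. Take
$$W=(A^n,T^m),\qquad W_0=(D^{n_0},Q^m).$$

The sequence $(Q^m,T^m,Y^m)$ is i.i.d. with the law of the maximizer, and it is independent of $(B^n,D^{n_0})$. Therefore
$$\begin{aligned}
I(W;B^nY^m)&=n(k-1)+mI(T;Y)\ge nk=I(W;A^n),\\
I(W_0;B^nY^m)&=mI(Q;Y)\ge n_0=I(W_0;A^n),\\
I(W;E^nZ^m|W_0)&=\mu(n-n_0)+mI(T;Z|Q)-\ell\mu\Delta .
\end{aligned}$$
The last line uses $H(Z_j|Q_jE_{n_0+j})=H(Z|Q)-\mu\Delta$ for $j\le\ell$. Applying Lemma 1 and letting $n\to\infty$ gives
$$C(\eta)\ge k-1-\mu(1-\alpha)+\eta\tau+\mu\Delta\min\{\eta,1-\alpha\}.$$
This exceeds (15), a contradiction. The proof of Theorem 3 is complete. ∎

## VI. Summary and Concluding Remarks

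We added first-layer constraints to the converse and used them to delimit the optimality of the two-layer scheme of [1]. Three of the four criteria are necessary and sufficient for all finite alphabets.

Two questions are not settled here. We have not determined which channels satisfying (C2), outside the two classes in Theorem 3, give tightness with every source. Also, each criterion ranges over a class of companions, so its failure does not decide whether (3) is tight for one given source and channel. In the binary model, for example, the values of $\beta$ between the two ranges of Proposition 2 remain open.

## Appendix A: Proof of Theorems 1 and 2

We first record two single-letterizations.

*Source.* If $(K,F)-A^n-(B^n,E^n)$, then some pair satisfies
$$\begin{aligned}
n\sigma&=I(K;B^n|F)-I(K;E^n|F), & n\gamma&=I(F;E^n)-I(F;B^n),\\
nI(U;A|B)&\le I(F;A^n|B^n), & nI(V;A|B)&\le I(KF;A^n|B^n).
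\end{aligned}\tag{16}$$
To see this, let $S_i=(B^{i-1},E_{i+1}^n)$. For $W=F$ and for $W=(K,F)$,
$$I(W;B^n)-I(W;E^n)=\sum_i[I(WS_i;B_i)-I(WS_i;E_i)], \tag{17}$$
$$I(W;A^n|B^n)=\sum_iI(WB^{i-1}B_{i+1}^nA_{i+1}^n;A_i|B_i)\ge\sum_iI(WS_i;A_i|B_i), \tag{18}$$
where

- (17) follows from the Csiszár sum identity and the independence of $S_i$ and $(B_i,E_i)$; and
- (18) holds because the source is i.i.d. and $E_{i+1}^n$ can be generated from $(A_{i+1}^n,B_{i+1}^n)$.

Now take $U=(F,S_i,i)$ and $V=(K,U)$, with $i$ uniform on $[1:n]$. The chain $V-A_i-(B_i,E_i)$ holds, and (16) follows.

*Channel.* If $(G,W)-X^m-(Y^m,Z^m)$, take $Q=(G,Y^{j-1},Z_{j+1}^m,j)$, $T=(W,Q)$, and $X=X_j$, with $j$ uniform on $[1:m]$. The sum identity and the chain rule give
$$m\tau=I(W;Y^m|G)-I(W;Z^m|G),\qquad I(G;Y^m)\le mI(Q;Y),\qquad I(X^m;Y^m)\le mI(X;Y). \tag{19}$$
The same holds for any two channels in place of $Y$ and $Z$, with the same $X$.

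Consider codes achieving a rate $R$. After padding with unused channel symbols, $m/n\to\eta$. Fano's inequality gives $H(K|B^nY^m)=o(n)$, and hence
$$nR\le I(K;B^nY^m)-I(K;E^nZ^m)+o(n). \tag{20}$$

*Theorem 1.* The difference in (20) equals
$$[I(K;B^n|Y^m)-I(K;E^n|Y^m)]+[I(K;Y^m|E^n)-I(K;Z^m|E^n)].$$
Apply (16) with $F=Y^m$, and (19) with $(G,W)=(E^n,K)$. Then $nR\le n\sigma+m\tau+o(n)$, and
$$n\gamma\le I(Y^m;E^n)\le mI(Q;Y),$$
$$nI(V;A|B)\le I(Y^m;A^n|B^n)+H(K|B^nY^m)\le mI(X;Y)+o(n).$$
Dividing by $n$ and passing to a convergent subsequence proves (6).

*Theorem 2.* Let $J^m$ be the output of $p(j|x)$ for the input $X^m$. By (19) and (1),
$$I(W;J^m|G)\le I(W;Z^m|G),\qquad 0\le I(W;Y^m|G)-I(W;J^m|G)\le m[I(X;Y)-I(X;J)]. \tag{21}$$
We may therefore replace $Z^m$ by $J^m$ in (20). The resulting difference equals
$$[I(K;B^n|J^m)-I(K;E^n|J^m)]+[I(K;Y^m|B^n)-I(K;J^m|B^n)].$$
Apply (16) with $F=J^m$, and use (21). This gives
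$$\begin{aligned}
nR&\le n\sigma+m[I(X;Y)-I(X;J)]+o(n),\\
nI(U;A|B)&\le I(X^m;J^m)\le mI(X;J),\\
nI(V;A|B)&\le H(K|B^n)+I(A^n;J^m|KB^n)\\
&\le I(K;Y^m|B^n)+I(A^n;Y^m|KB^n)+o(n)\le mI(X;Y)+o(n).
\end{aligned}$$
The same limiting argument concludes the proof. ∎

## Appendix B: Proof of Proposition 1

Let $c=\lceil nR\rceil$. Every triple has $\tau=\mu I(T;X|Q)\le\mu[c-I(Q;Y)]$. Thus (6) is at most
$$\mu c/n+\max\{\sigma-\mu\gamma:\ I(V;A|B)\le c/n\}.$$
By compactness, this tends to the stated limit.

For achievability, time sharing with the constant pair lets us assume that $I(V;A|B)<R$. Generate $(U^n,V^n)$ from $A^n$ symbol by symbol, and apply Lemma 3 with $G=U$. Send $X=(N,N')$, where $N'$ consists of fresh fair bits that fill the packet. With $W=(V^n,N')$ and $W_0=F$,
$$\begin{aligned}
I(W;B^nY|F)&=nI(V;B)-I(F;B^n)+H(X|B^nF)\ge nI(V;B)+c-o(n),\\
I(W;E^nZ|F)&\le nI(V;E)+(1-\mu)H(X|E^nF)\le nI(V;E)+(1-\mu)(c-n\gamma)+o(n).
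\end{aligned}$$
Since $I(W;A^n)=nI(V;A)$, the first line implies (4) for large $n$. The penalty is at most $I(F;A^n)=o(n)$. Lemma 1 and (2) give $C(1/n)\ge\mu R+\sigma-\mu\gamma-o(1)$. ∎

## Appendix C: Proof of Lemma 3

Let $S$ stand for $A$ or $B$. Let $f$ be a uniformly random map from $\mathcal G^n$ to $l$-bit words, with $l\le nH(G|S)$. Given $(G^n,S^n)$, the conditional probability of the bin containing $G^n$ has mean, over $f$, at most $p(G^n|S^n)+2^{-l}$. Jensen's inequality and the law of large numbers give
$$\mathbb E_f\,H(f(G^n)|S^n)\ge\mathbb E\min\{-\log p(G^n|S^n),\,l\}-1\ge l-o(n).$$

Choose $F$ and $N$ through independent random maps, with lengths $l_1=\lfloor nH(G|A)\rfloor$ and $l_2=\lfloor nI(G;A|B)\rfloor$. The Markov chain gives $l_1+l_2\le nH(G|B)$. The nonnegative quantities $l_1-H(F|A^n)$ and $l_1+l_2-H(FN|B^n)$ therefore have mean $o(n)$. Hence both are $o(n)$ for some fixed maps, which proves the first two claims. Finally,
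$$H(N|E^nF)\le nH(G|E)-H(F|E^n)\le nH(G|E)-H(F|A^n)\le nI(G;A|E)+o(n).\qquad∎$$
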